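# Can a Test of Sign Congruence Be Both Monotonic and Unbiased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing whether two parameters have the same sign, using normal estimators with known correlation $\rho$. The standard test is biased, and its known unbiased improvement is not monotonic: stronger evidence can reverse a rejection. We ask whether this conflict is inevitable. A monotonic, unbiased, and consistent test exists at every level $\alpha$ if and only if $\rho\le-1/2$. For $\rho>0$, a monotonic unbiased test must ignore the data. For $-1/2<\rho\le0$, its limiting power is at most $2\alpha/(1+2\rho)$, which is sharp up to an absolute constant whenever it is below one. Our tests are randomized; the simplest is the standard test with a half-normal critical value. For every $\rho$, randomization is necessary at all levels below $1/2$, with at most isolated exceptions.

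## 1. Introduction

Questions about treatment effect heterogeneity, instrument validity, and mediation often reduce to the null hypothesis
$$H_0:\mu_1\mu_2\ge0.$$
Let $t_1,t_2$ be the two t-statistics and $\rho$ their correlation. The standard test, due to Gail and Simon (1985) and Russek-Cohen and Simon (1993), rejects if $t_1t_2<0$ and $\min\{|t_1|,|t_2|\}$ is large. It is biased: against some alternatives, its power is below its level.

Miller, Molinari, and Stoye (2025, MMS henceforth) remove this bias when $\rho=0$, but advise against the resulting test. It is not *monotonic*, because increasing $|t_1|$ or $|t_2|$ can turn a rejection into a nonrejection. They also show that every valid monotonic rejection region lies within that of the standard test with the one-sided critical value. This suggests that one must choose between monotonicity and unbiasedness. However, the inclusion does not imply bias under strong negative correlation, and it does not cover randomized tests.

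We determine when the choice can be avoided. The dividing line is $\rho=-1/2$. At or below it, monotonic, unbiased, and consistent tests exist at every level. Above it, the power of a monotonic unbiased test is bounded by a multiple of the level, no matter how large the sample. At the 5% level, the three properties are incompatible if $\rho>-0.45$ and compatible if $\rho\le-0.497$.

The study of unbiasedness and monotonicity in multiparameter problems goes back to Lehmann (1952). Nonmonotonic improvements of likelihood ratio tests appear in Nomakuchi and Sakata (1987), Berger (1989), and Zelterman (1990), and are criticized by Perlman and Wu (1999). For the hypothesis $\mu_1\mu_2=0$ with independent estimators, van Garderen and van Giersbergen (2021), Miles and Chambaz (2021), and Hillier, van Garderen, and van Giersbergen (2024) obtain exactly similar tests, which are again nonmonotonic. Kaplan (2015) proposed the monotonicity condition before MMS and computed nearly similar tests under correlation. Kim (2026) provides uniformly valid tests for any fixed number of correlated estimators. To our knowledge, no monotonic, unbiased, and consistent test of $H_0$ was previously available for any $|\rho|<1$ and any level below $1/2$.

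We first describe two simple tests and state the main theorem. We then ask whether randomization can be dispensed with, extend the results to double cones, and evaluate our bound in the applications of MMS. All proofs are in the appendix.

## 2. Monotonic and Unbiased Tests

### 2.1 Explaining the Question

We maintain the following throughout.

**Assumption 1.** The estimators $(\hat\mu_1,\hat\mu_2)$ are jointly normal with mean $\mu=(\mu_1,\mu_2)$, known standard deviations $\sigma_1,\sigma_2>0$, and known correlation $\rho\in(-1,1)$.

Write $t_j=\hat\mu_j/\sigma_j$. A test rejects with probability $\phi(t_1,t_2)\in[0,1]$ and has power function $\beta(\mu)=E_\mu\phi$. It is *unbiased at level* $\alpha\in(0,1)$ if $\beta\le\alpha$ on $H_0$ and $\beta\ge\alpha$ elsewhere.

**Definition 2.1.** A test is *monotonic* if, within each open quadrant, $\phi$ is nondecreasing in $|t_1|$ and in $|t_2|$.

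For nonrandomized tests, this is the definition of Kaplan and MMS. In general, it says that every region $\{\phi>u\}$ is monotonic in their sense. The test can be carried out by drawing $u$ uniformly before seeing the data and then using that region.

A growing sample corresponds to replacing $\mu$ by $\tau\mu$ and letting $\tau\to\infty$. If $\phi$ is monotonic and $\mu$ lies in an open quadrant, $\beta(\tau\mu)$ converges to the supremum of $\phi$ on that quadrant. The *limiting power* $\beta_\infty$ is the average of these suprema over the two quadrants outside $H_0$. The test is *consistent* if $\beta_\infty=1$.

If $\phi$ is monotonic and unbiased, so are $\lambda\phi$ and $\lambda\phi+1-\lambda$ for $0<\lambda<1$, at correspondingly changed levels. Thus the level can always be raised without losing consistency. The difficulty is to lower it.

### 2.2 Randomizing the Critical Value

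Consider the rule
$$\text{Reject }H_0\text{ if }t_1t_2<0,\quad |t_1|\ge C_1,\quad\text{and}\quad |t_2|\ge C_2,\tag{2.1}$$
where $C_1,C_2\in[0,\infty)$ are drawn independently of the data. Every such test is monotonic and consistent. Two choices make it exactly unbiased.

**Proposition 2.1.** *Let $-1/2<\rho\le0$, let $N$ be standard normal, and set*
$$C_1=C_2=\frac{|\rho|}{\sqrt{1+2\rho}}\,|N|.$$
*Then (2.1) is unbiased at level*
$$\frac1\pi\arccos\frac{-\rho}{1+\rho}.\tag{2.2}$$
*For $\rho<0$, no other distribution of a common critical value $C_1=C_2$ makes (2.1) unbiased at any level. In particular, none does if $\rho\le-1/2$.*

The level (2.2) falls from $1/2$ at $\rho=0$ to zero as $\rho\downarrow-1/2$. To see why $-1/2$ is special, note that
$$2\min\{|t_1|,|t_2|\}\,1\{t_1t_2<0\}=|t_1|+|t_2|-|t_1+t_2|.$$
At $\rho=-1/2$, the sum $t_1+t_2$ has unit variance. If $\mu_1=0$, the last two terms then have the same mean, and similarly for $\mu_2=0$. Hence the standard test statistic itself has constant expectation on the boundary of $H_0$.

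For the second choice, define $\bar\alpha(\rho)=\max_{y>0}\{\Phi(y/|\rho|)-\Phi(y)\}$, where $\Phi$ is the standard normal distribution function.

**Proposition 2.2.** *For every $\rho<0$, there are independent and identically distributed $C_1,C_2$ for which (2.1) is unbiased at some level $\alpha^*\ge\bar\alpha(\rho)$.*

### 2.3 Main Result

Each proposition delivers one level for each correlation. The theorem covers all levels and all monotonic tests.

**Theorem 2.1.** *Let Assumption 1 hold and let $\alpha\in(0,1)$.*

*(i) If $\rho>0$, every monotonic test that is unbiased at level $\alpha$ equals $\alpha$ almost everywhere.*

*(ii) If $-1/2<\rho\le0$, every such test satisfies*
$$\beta_\infty\le\frac{2\alpha}{1+2\rho}.\tag{2.3}$$
*Conversely, some such test has $\beta_\infty\ge\min\{1,c_0\alpha/(1+2\rho)\}$, where $c_0>0$ is an absolute constant.*

*(iii) If $\rho\le-1/2$, some such test is consistent. For $\alpha\le\bar\alpha(\rho)$, it can be chosen never to reject when $t_1t_2\ge0$.*

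*Consequently, monotonic, unbiased, and consistent tests exist at every level if and only if $\rho\le-1/2$.*

At a fixed small level, the transition occurs at a distance of order $\alpha$ from $-1/2$. We do not determine its exact location. The figures $-0.45$ and $-0.497$ quoted above come from (2.3) and (2.2).

For intuition, suppose $\rho<0$. Unbiasedness forces the conditional rejection probability under $\mu_1=0$ to equal $\alpha$ on almost every line $t_2-\rho t_1=\text{constant}$. Each of these lines crosses both quadrants of the alternative. Shifting the line gains rejection probability in one quadrant and loses it in the other, and the loss must offset the gain. For $\rho>-1/2$, the loss decays too quickly for $\phi$ to keep growing far from the origin.

## 3. Can Randomization Be Avoided?

The answer is no, with at most isolated exceptions. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

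**Proposition 3.1.** *Fix $\rho\in(-1,1)$ and $\alpha_0<1/2$. A nonrandomized, monotonic, unbiased test exists for at most finitely many levels $\alpha\in(0,\alpha_0]$. Any such level satisfies $\rho<-z_\alpha/z_{\alpha/2}$.*

At the 5% level, the last condition requires $\rho<-0.839$. We do not know whether exceptional levels ever occur.

The proof uses the fact that one boundary point of an unbiased rejection region determines another. Recursions of this kind were used to construct tests by Hodges and Lehmann (1954) and Brown, Hwang, and Munk (1997). Here the recursion determines the boundary from each of its two ends, and the two pieces can match only at isolated levels. The conclusion resembles Linnik's (1968) nonexistence theorem for regular similar tests in the Behrens–Fisher problem.

## 4. More General Null Hypotheses

MMS also consider $H_0:\mu\in\mathcal C\cup-\mathcal C$, where the cone $\mathcal C$ is spanned by linearly independent vectors $b_1,b_2$. They reduce this to sign congruence by using $B=[b_1\ b_2]$ as a basis. If $\hat\mu$ has covariance matrix $\Sigma$, the transformed estimator has covariance matrix $(B'\Sigma^{-1}B)^{-1}$. Its correlation is $-\cos\vartheta$, where $\vartheta$ is the angle between $b_1$ and $b_2$ in the inner product defined by $\Sigma^{-1}$.

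By Theorem 2.1, the three properties are therefore compatible at every level exactly when $\vartheta\le60^\circ$. When $\vartheta>90^\circ$, only the trivial test is monotonic and unbiased.

For example, the cone spanned by $(2,1)$ and $(1,2)$ in MMS gives $\rho=-0.8$ if $\Sigma$ is the identity. Since $\bar\alpha(-0.8)\ge\Phi(1)-\Phi(0.8)>0.05$, there is a monotonic, unbiased, consistent 5% test that never rejects when $\hat\mu$ satisfies the null hypothesis.

## 5. Empirical Applications

In the first application of MMS, on mammograms, $\rho=0$. A monotonic unbiased 5% test therefore has limiting power at most $0.10$.

In their second application, on trade and voting, the estimated correlations are $0.219$ and $0.038$. The null hypothesis there is that the product is nonpositive, so one parameter must change sign to obtain our $H_0$. This gives $\rho=-0.219$ and $\rho=-0.038$. Treating these as known, (2.3) bounds limiting power by $0.18$ and $0.11$. In both applications, a researcher who wants a monotonic and consistent test must accept bias.

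## 6. Conclusion

Whether monotonicity and unbiasedness conflict in testing sign congruence depends on the correlation, with a threshold at $-1/2$. Our constructions settle existence; we do not claim that they are uniformly more powerful than the standard test. For weakly or positively correlated estimators, the results support the recommendation of MMS, because even randomization cannot remove the bias without sacrificing monotonicity or consistency.

## Appendix A. Proofs

We work with $(X,Y)=(t_1,-t_2)$, which has mean $\theta$, unit variances, and correlation $r=-\rho$. The alternative is $\theta\in Q\cup-Q$, where $Q=(0,\infty)^2$. Throughout, $Z$ is standard normal, $\Phi'$ is its density, and $\bar\Phi=1-\Phi$. For bounded $F$, set
$$H_F(v)=EF(Z,rZ+v),\qquad k_F(v)=H_F(v)+H_F(-v).$$

Let $\mathcal F$ consist of the bounded functions $F\ge0$ that vanish outside $Q$, are locally Lipschitz on $Q$, and satisfy $F(x,y)=F(y,x)$ and
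$$\partial_xF\ge\partial_yF\ge0\quad\text{a.e. on }\{0<x<y\}.\tag{A.1}$$

All proofs rely on the next lemma. Part (a) is the classical Neyman structure argument, and part (b) adapts Lemma A.1 of MMS.

**Lemma A.1.** *(a) A test has power $\alpha$ everywhere on the boundary of $H_0$ if and only if*
$$E\phi(Z,rZ+v)=E\phi(rZ+v,Z)=\alpha\quad\text{for a.e. }v.\tag{A.2}$$
*Every test that is unbiased at level $\alpha$ satisfies (A.2).*

*(b) Suppose $F\in\mathcal F$ and $k_F$ equals a constant $k>0$ a.e. Then $\phi(w)=\{F(w)+F(-w)\}/\sup F$ is monotonic, consistent, and unbiased at level $k/\sup F$.*

*Proof.* (a) If $\theta_1=0$, then $X$ is standard normal and independent of $Y-rX\sim\mathcal N(\theta_2,1-r^2)$. The latter family is complete. The other axis is symmetric. An unbiased test has power $\alpha$ on the boundary by continuity.

(b) Monotonicity and consistency are immediate, and (A.2) holds with $\alpha=k/\sup F$. By (A.1), for fixed $x+y$ the function $\phi$ is even in $x-y$ and nonincreasing in $|x-y|$. The variables $X+Y$ and $X-Y$ are independent and normal. Hence, for fixed $\theta_1+\theta_2$, power is nonincreasing in $|\theta_1-\theta_2|$. It equals $\alpha$ at $|\theta_1-\theta_2|=|\theta_1+\theta_2|$, and the alternative is $|\theta_1-\theta_2|<|\theta_1+\theta_2|$. ∎

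### A.1 Proof of Proposition 2.1

For $r=0$, apply Lemma A.1(b) to $F=1_Q$. Now let $r>0$. For a finite measure $\nu$ on $[0,\infty)$, put $F_\nu(x,y)=\nu([0,\min\{x,y\}])1_Q(x,y)$. Write $H_\nu,k_\nu$ for the corresponding functions. Then
$$H_\nu(v)=\int\bar\Phi\bigl(\max\{c,(c-v)/r\}\bigr)\,\nu(dc),\qquad k_\nu(\infty)=\int\bar\Phi\,d\nu .$$
Define
$$\kappa=\frac{2r-1}{r^2},\qquad b=\frac{1-r}{r^2},\qquad a=\frac v{1-r},\qquad\tilde\nu(dc)=e^{-\kappa c^2/2}\nu(dc).$$
Expanding the squares gives $\Phi'((c\pm v)/r)e^{\kappa c^2/2}=\Phi'(v/r)e^{-bc(c\pm a)}$. The function $k_\nu$ is Lipschitz, and for a.e. $v>0$,
$$k_\nu'(v)=\frac{\Phi'(v/r)}r\left\{\int_{(a,\infty)}e^{-bc(c-a)}\tilde\nu(dc)-\int_{[0,\infty)}e^{-bc(c+a)}\tilde\nu(dc)\right\}.\tag{A.3}$$
If $\tilde\nu$ consists of a density $g$ and an atom $\nu_0$ at zero, this becomes
$$k_\nu'(v)=\frac{\Phi'(v/r)}r\left\{\int_0^\infty[g(c+a)-g(c)]e^{-bc(c+a)}dc-\nu_0\right\}.\tag{A.4}$$

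Let $r<1/2$ and let $\nu$ be the law of $s|N|$, where $s^2=-1/\kappa$. Then $g$ is constant and $\nu_0=0$, so $k_\nu$ is constant. Lemma A.1(b) gives unbiasedness at level $\Pr(Z>s|N|)$. This event is a wedge whose half-angle has cosine $s/\sqrt{1+s^2}=r/(1-r)$, which yields (2.2).

Conversely, let $0<r<1$ and suppose that a common critical value with law $\nu$ gives an unbiased test. The braces in (A.3) vanish for a.e. $a>0$, and by right continuity for all $a\ge0$. Setting $a=0$ gives $\nu(\{0\})=0$. Multiply the braces by $e^{-ba^2/4}$ and take the distributional derivative in $a$. This shows that $\tilde\nu$ has a finite density $g$ satisfying
$$g(a)=\tfrac12E[g(a+\eta_a)+g(\eta_a)],$$
where $\eta_a$ has density $b(2c+a)e^{-bc(c+a)}$ on $c>0$.

Consider the Markov chain that moves from $a$ to $a+\eta_a$ or $\eta_a$ with equal probabilities. From any state it enters $[0,1]$ with probability at least $(1-e^{-b})/2$. From $[0,1]$, its transition density is at least $bce^{-bc(c+1)}$. It therefore visits any given set of positive Lebesgue measure infinitely often, almost surely. Along the chain, $g$ is a nonnegative martingale and so converges. Hence $g$ is a.e. constant, and $\nu$ has density proportional to $e^{\kappa c^2/2}$. This requires $r<1/2$. ∎

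### A.2 Proof of Proposition 2.2

Let $\Psi_0=1_{(0,\infty)}$ and define
$$\alpha_n=\int\Psi_n\Phi',\qquad\Psi_{n+1}(y)=\frac1{\alpha_n}\int_{-\infty}^{y/r}\Psi_n\Phi'.$$
Each $\Psi_n$ is nondecreasing, is positive exactly on $(0,\infty)$, and tends to one. Each is log-concave, because the distribution function of a log-concave density is log-concave.

If $f/g$ is nondecreasing for positive $f,g$, so is $\int_0^yf\Phi'/\int_0^yg\Phi'$. By induction, $\Psi_{n+1}/\Psi_n$ is nondecreasing on $(0,\infty)$. Its limit is one, so $\Psi_{n+1}\le\Psi_n$. Therefore
$$\alpha_n\Psi_n(y)\ge\alpha_n\Psi_{n+1}(y)\ge\Psi_n(y)\{\Phi(y/r)-\Phi(y)\},$$
and $\alpha_n\ge\bar\alpha(\rho)$. The decreasing limit $\Psi$ is thus a log-concave distribution function with
$$\Psi(y)=\frac1{\alpha^*}\int_0^{y/r}\Psi\Phi'\quad(y\ge0),\qquad\alpha^*=\int\Psi\Phi'\in[\bar\alpha(\rho),1/2].\tag{A.5}$$

By log-concavity, $P(x,y)=\Psi(x)\Psi(y)$ belongs to $\mathcal F$. Let $Z_1,Z_2$ be independent with density $\Psi\Phi'/\alpha^*$. By (A.5), $H_P(v)=\alpha^*\Pr(rZ_2\le rZ_1+v)$, so $k_P\equiv\alpha^*$. Lemma A.1(b) proves the claim with $C_1,C_2\sim\Psi$. ∎

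For later use, (A.5) also gives
$$\partial_yP(x,y)\ge\Psi(x)^2\Phi'(y/r)\qquad(0<x<y),\tag{A.6}$$
as well as
$$\Psi(y)\ge1-\bar\Phi(y)/\bar\alpha(\rho),\qquad\Psi(y)\ge\Psi(y/\sqrt r)\{\Phi(y/r)-\Phi(y/\sqrt r)\}.$$
Iterate the second inequality until the first gives a positive bound. This shows that, for each $y>0$, $\Psi(y)$ is bounded away from zero uniformly over $r$ in compact subsets of $(0,1)$.

### A.3 Proof of Theorem 2.1

**Step 1: Part (i).** Here $r<0$. Letting $\theta$ diverge within a null quadrant shows that $\phi\le\alpha$ on that quadrant.

Suppose $\phi(w)<\alpha$ for some $w$ in an open null quadrant. Then $\phi\le\phi(w)$ on the open rectangle with corners $0$ and $w$. As $v\to0$, the point $(Z,rZ+v)$ lies in this rectangle with probability bounded away from zero, and in $Q\cup-Q$ with vanishing probability. This contradicts (A.2). So $\phi=\alpha$ on both open null quadrants.

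For a.e. $v>0$, (A.2) now says that the weighted average of $\phi$ over the segment $Q\cap\{y=rx+v\}$ is $\alpha$. These segments shrink to the origin as $v\downarrow0$, so monotonicity gives $\inf_Q\phi=\alpha$. Since the averages equal $\alpha$, we get $\phi=\alpha$ a.e. on $Q$. The same argument applies to $-Q$.

**Step 2: The bound (2.3).** Here $0\le r<1/2$. Averaging $\phi$ over negation and the exchange of coordinates preserves monotonicity, unbiasedness, and $\beta_\infty$. So assume that $\phi$ is invariant under both.

Put $F=\phi1_Q$ and $G(x)=\lim_{y\to\infty}F(x,y)$. Then $G(\infty)=\beta_\infty\ge\alpha$. For a.e. $v>0$,
$$\alpha=k_F(v)+E\bigl[\phi(Z,rZ+v)1\{Z<0<rZ+v\}\bigr].$$
The last term is nonnegative and nondecreasing in $v$, and $k_F(v)\to EG(Z)$ as $v\to\infty$. Hence
$$EG(Z)\le\alpha,\qquad EG(Z)\le k_F(v)\ \text{ for a.e. }v>0.\tag{A.7}$$

Let $C\ge0$ be independent of $Z$, with distribution function $G(x+)/\beta_\infty$. Set
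$$A=\{Z\ge C\},\qquad V=\frac{C-rZ}{1-r},\qquad q=\frac r{1-r}\in[0,1).$$
Then $EG(Z)=\beta_\infty\Pr(A)$. Monotonicity and symmetry give $F(x,y)\le\beta_\infty\Pr(C\le\min\{x,y\})$, so $H_F(v)\le\beta_\infty\Pr(A,\,V\le v/(1-r))$. By (A.7),
$$\Pr(A,\,V>a)\le\Pr(A,\,V\le-a)\quad\text{for a.e. }a>0.$$
Since $1/\bar\Phi$ is increasing, integration yields
$$E\frac{1_A}{\bar\Phi(V^+)}\le E\frac{1_A}{\bar\Phi(V^-)},\tag{A.8}$$
where $V^\pm=\max\{\pm V,0\}$.

Given $C$ and $A$, the variable $W=\bar\Phi(Z)/\bar\Phi(C)$ is uniform on $(0,1)$. Because $C=(1-r)V+rZ$ and $\bar\Phi$ is log-concave,
$$\bar\Phi(V^+)\le\bar\Phi(V)\le\bar\Phi(C)W^{-q}.$$
So the left side of (A.8) is at least $1/(1+q)$. On $A$ we have $V^-\le q(Z-C)$. Log-concavity and $C\ge0$ give
$$2\bar\Phi(V^-)\ge\{2\bar\Phi(Z-C)\}^q\ge W^q.$$
So the right side of (A.8) is at most $2\Pr(A)/(1-q)$. Therefore
$$\frac\alpha{\beta_\infty}\ge\Pr(A)\ge\frac{1-q}{2(1+q)}=\frac{1-2r}2.$$

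**Step 3: Correcting an approximate solution.** Let $\|\cdot\|$ denote the supremum norm plus the Lipschitz constant.

**Lemma A.2.** *For every compact interval $\mathcal I\subset[0.4,1)$ there are $\ell,\varepsilon>0$ with the following property. Let $r\in\mathcal I$ and $F_0\in\mathcal F$, and suppose that:*

- *$\partial_xF_0-\partial_yF_0\ge1$ a.e. on $\{0<x<y,\ x\le\ell\}$;*
- *$h=k_{F_0}-k_{F_0}(\infty)$ is nonincreasing on $[0,\infty)$, and $\|h\|\le\varepsilon$.*

*Then some $F\in\mathcal F$ has $\sup F=\sup F_0+1$ and $k_F\equiv k_{F_0}(\infty)+\alpha^*$.*

*Proof.* We cancel $h$ first in the tails and then on a bounded interval. Adding $P$ will preserve monotonicity. Constants $K$ depend only on $\mathcal I$.

*The tails.* Choose a smooth $\chi\ge0$, supported in $[r,1]$, with $\int\chi\Phi'=1$ and $\|\chi\|\le K$. Let $T\ge3$. For bounded Lipschitz $m$ vanishing on $(-\infty,T]$, define
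$$\Delta(x,y)=\chi(x)m(y-rx)+\chi(y)m(x-ry).$$
This function is symmetric and supported in $Q$. On a line $y=rx+v$ with $v\ge0$, its second term vanishes, because $\chi(y)\ne0$ forces $x-ry\le1/r<T$. Thus, for $v\ge0$,
$$k_\Delta(v)=m(v)+Lm(v),\qquad Lm(v)=\int\chi(rx-v)\,m\bigl((1-r^2)x+rv\bigr)\Phi'(x)\,dx.$$
The integrand vanishes unless $1+v/r\le x\le(1+v)/r$. Hence, with $K$ independent of $T$,
$$|Lm(v)|+|(Lm)'(v)|\le K\|m\|\Phi'(1+v/r)\quad\text{for a.e. }v\ge0.\tag{A.9}$$

Put $\omega(v)=\min\{1,(v-T)^+\}$. By (A.9), we can fix $T$, depending only on $\mathcal I$, so that $m\mapsto\omega\cdot(h-Lm)$ contracts by a factor $1/2$. Let $m$ be its fixed point. Then $\|m\|\le4\varepsilon$, and $k_\Delta=h$ outside $[-T-1,T+1]$. Moreover,
$$m'(v)\le K\varepsilon\Phi'(1+v/r)\quad\text{for a.e. }v\ge0.\tag{A.10}$$
For $v>T+1$, this follows from $h'\le0$ and (A.9). For $v\le T+1$, it follows from $\|m\|\le4\varepsilon$.

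*The bounded interval.* The remainder $d=h-k_\Delta$ is even, is supported in $[-T-1,T+1]$, and has $\|d\|\le K\varepsilon$. Use coordinates $u=x-ry$ and $v=y-rx$. Let $p(u,v)$ be their density at $\theta=0$, which is symmetric, and let $p_0$ be its marginal. Let $\xi$ be a smooth probability density supported in $[3,4]$. Define
$$\omega_0(v)=\min\{1,(1+v)^+/2\},\qquad n=\omega_0\,d\,p_0,$$
$$\Gamma(x,y)=\frac{n(u)\xi(v)+\xi(u)n(v)-(\int n)\,\xi(u)\xi(v)}{p(u,v)}.$$
Integrating over $u$ gives $H_\Gamma=n/p_0=\omega_0d$. Since $\omega_0(v)+\omega_0(-v)=1$, we obtain $k_\Gamma=d$.

The function $\Gamma$ is symmetric, and $\|\Gamma\|\le K\varepsilon$. On its support, one of $u,v$ lies in $[-1,T+1]$ and the other in $[3,4]$. Since $(x,y)=(u+rv,v+ru)/(1-r^2)$ and $r\ge0.4$, the support lies in $[0.2,\ell]^2$ for some $\ell\ge1$ depending only on $\mathcal I$.

*The corrected function.* Set $F=F_0+P-\Delta-\Gamma$. Then $k_F\equiv k_{F_0}(\infty)+\alpha^*$.

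On $\{0<x<y\}$, the second term of $\Delta$ vanishes, so $\partial_y\Delta=\chi(x)m'(y-rx)$. Where $\chi(x)\ne0$, we have $1+(y-rx)/r\ge y/r$. By (A.10) and the bounds on $\Gamma$, a.e. on $\{0<x<y\}$,
$$\partial_y(\Delta+\Gamma)\le K\varepsilon\,1\{x\ge0.2\}\Phi'(y/r),\qquad|(\partial_x-\partial_y)(\Delta+\Gamma)|\le K\varepsilon\,1\{x\le\ell\}.$$
For small $\varepsilon$, the first bound is at most $\partial_yP$ by (A.6), and the second is at most $(\partial_x-\partial_y)F_0$. So $F$ satisfies (A.1).

Finally, $F=F_0+P$ unless $0.2\le\min\{x,y\}\le\ell$. Together with monotonicity, this gives $F\ge0$ and $\sup F=\sup F_0+1$. ∎

**Step 4: Part (iii).** Here $r\ge1/2$, so $0\le\kappa<1$ in the notation of Section A.1. Take $\ell,\varepsilon$ from Lemma A.2. For $M\ge\ell$, let $F_0=F_\nu$, where $\nu$ has density $e^{\kappa c^2/2}1\{c\le M\}$. The first hypothesis of the lemma holds. By (A.4),
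$$-k_\nu'(v)=\frac{\Phi'(v/r)}r\int_{(M-a)^+}^Me^{-bc(c+a)}dc\ge0.$$
As $M\to\infty$, the integral stays bounded and tends to zero locally uniformly in $v\ge0$. Hence $k_\nu'\to0$ both uniformly and in $L^1$. The second hypothesis therefore holds for large $M$.

Lemmas A.2 and A.1 give a monotonic, unbiased, consistent test whose level is at most
$$\frac1M\left\{\int_0^\infty\bar\Phi(c)e^{\kappa c^2/2}dc+\frac12\right\}.$$
The integral is finite because $\kappa<1$, so the level can be made smaller than $\alpha$. This test vanishes outside $Q\cup-Q$. To reach level $\alpha$ exactly, mix it with the test of Proposition 2.2 if $\alpha\le\bar\alpha(\rho)$, and with $\phi\equiv1$ otherwise.

**Step 5: The converse in part (ii).** By the remark on levels in Section 2.1, it suffices to find a monotonic, unbiased, consistent test whose level is at most an absolute constant times $1-2r$. For $0\le r\le0.4$, Proposition 2.1 provides one.

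For $0.4<r<0.5$, take $\ell,\varepsilon$ from Lemma A.2 with $\mathcal I=[0.4,0.5]$. Here $-5/4\le\kappa<0$, $b\ge2$, and $rb\ge1$. Let $F_0=F_\nu$ with
$$g(c)=e^{\ell^2}+\varepsilon c,\qquad\nu_0=\varepsilon/b.$$
The density of $\nu$ is at least one on $[0,\ell]$. The braces in (A.4) equal
$$\varepsilon\left(\int_0^\infty ae^{-bc(c+a)}dc-\frac1b\right)\in[-\varepsilon/b,\,0].$$
So $h$ is nonincreasing on $[0,\infty)$, and $\|h\|\le\varepsilon\{1/(2b)+\Phi'(0)/(rb)\}\le\varepsilon$. Also, $k_\nu(\infty)$ is bounded by an absolute constant, while
$$\sup F_0\ge\frac{\varepsilon}{|\kappa|}\ge\frac{0.16\,\varepsilon}{1-2r}.$$
Lemmas A.2 and A.1 complete the proof. ∎

### A.4 Proof of Proposition 3.1

Let $R$ be a monotonic rejection region that is unbiased at level $\alpha<1/2$. The supremum of its indicator on each quadrant is zero or one. So $R$ misses both open null quadrants and meets both $Q$ and $-Q$, and the test is consistent. Theorem 2.1 then excludes $r\le0$. Fix $r\in(0,1)$, and write $z=z_\alpha$, $z'=z_{\alpha/2}$, and $D=(z,\infty)^2$.

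**Step 1: A recursion for the boundary.** Let $B_1$ and $B_2$ be the boundaries of $R\cap Q$ and $(-R)\cap Q$. These two sets are nonempty and closed under increases of either coordinate. Hence the line $y=rx+v$ meets $B_i$ at exactly one point, whose abscissa $\xi_i(v)$ is Lipschitz in $v$. By (A.2),
$$\bar\Phi(\xi_1(v))+\bar\Phi(\xi_2(-v))=\alpha\quad\text{for all }v.\tag{A.11}$$

Define the involution $I$ of $(z,\infty)$ by $\bar\Phi(x)+\bar\Phi(I(x))=\alpha$. Equation (A.11) says that the involution
$$\Lambda(x,y)=\bigl(I(x),\ r(x+I(x))-y\bigr)$$
exchanges $B_1$ and $B_2$. So does $S\Lambda S$, where $S(x,y)=(y,x)$, by the other half of (A.2). In particular $B_i\subset D$, and $\Theta=\Lambda S$ satisfies $\Theta^2B_i=B_i$.

Call a point of $D$ *persistent* if all its iterates under $\Theta$ lie in $D$. Every point of $B_1\cup B_2$ is persistent. The orbit $(x_n,y_n)$ of a persistent point satisfies
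$$x_{n+1}=I(y_n),\qquad y_{n+1}=r(y_n+x_{n+1})-x_n.\tag{A.12}$$
Setting $u_n=x_n-ry_n$, we find
$$u_{n+1}-u_n=(1-r)(x_{n+1}+y_{n+1})>2(1-r)z>0.$$
Thus $x_n\ge u_n\uparrow\infty$.

**Step 2: Distant persistent points form an analytic curve.** We claim that, locally in $\alpha$, there are a constant $\bar x$ and a real-analytic function $J$ such that a point $(x,y)\in D$ with $x-ry>\bar x$ is persistent if and only if $y=J(x,\alpha)$. The argument is the usual contraction proof of the stable manifold theorem.

Write $\iota=I-z$ and $x_n=r^{-n}(x_0+z+s_n)-z$, with $s_0=0$. Since $y_n=I(x_{n+1})$, (A.12) is equivalent to
$$s_n=\sum_{j=0}^{n-1}r^j\{\iota(x_{j+2})-r\iota(x_{j+1})\},\qquad n\ge1.\tag{A.13}$$
On the sector $|\operatorname{Im}x|<\frac12\operatorname{Re}x$, both $\bar\Phi(x)$ and $\Phi'(x)$ are $O(e^{-3(\operatorname{Re}x)^2/8})$. So for large $\operatorname{Re}x$ and $\alpha$ in a small complex disc,
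$$\iota(x)=\bar\Phi^{-1}(\alpha-\bar\Phi(x))-\bar\Phi^{-1}(\alpha)$$
is holomorphic in $(x,\alpha)$, and $|\iota|+|\iota'|\le e^{-\operatorname{Re}x}$.

Let $\bar x$ be large, $\operatorname{Re}x_0>\bar x$, $|\operatorname{Im}x_0|<1$, and $\sup_n|s_n|\le1$. Then every $x_n$ lies in the sector, with $\operatorname{Re}x_n\ge r^{-n}\bar x/2$. The right side of (A.13), and its Lipschitz constant in $(s_n)\in\ell^\infty$, are both at most
$$2r^{-2}\sum_{j\ge1}\exp(-r^{-j}\bar x/2)<\tfrac12.$$
Hence (A.13) has a unique solution in the unit ball. As a uniform limit of iterates, it is holomorphic in $(x_0,\alpha)$ and real for real arguments. Set $J(x_0,\alpha)=I(x_1)$.

For real arguments, this solution defines an orbit in $D$. Conversely, a persistent orbit with $u_0>\bar x$ has every $x_n>\bar x$. By (A.13), its sequence $(s_n)$ lies in the unit ball if $\bar x$ is large enough, so it is this solution. This proves the claim.

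**Step 3: A necessary condition.** For every large $x$, each $B_i$ contains a point with abscissa $x$ and bounded ordinate. By Step 2, this point is $(x,J(x,\alpha))$.

If $w\in B_1$, then $\Theta^{2n}w$ has this form for large $n$ and therefore lies in $B_2$. Since $\Theta$ is injective and $\Theta^2B_2=B_2$, we get $w\in B_2$. By symmetry, $B_1=B_2$. Setting $v=0$ in (A.11) now shows that $(z',rz')\in B_1$, so this point is persistent. In particular $rz'>z$, which is the last claim of the proposition.

**Step 4: The condition holds only at isolated levels.** Let $\mathcal E$ be the set of $\alpha\in(0,1/2)$ for which $(z',rz')$ is persistent.

We first show that $\mathcal E$ is closed in $(0,1/2)$. On a persistent orbit, if $y_{n+1}<z'$, then (A.12) gives $x_{n+1}<(x_n+z')/r$. If $y_{n+1}\ge z'$, then $x_{n+2}\le z'$, and $y_{n+2}>0$ gives
$$x_{n+1}<r(y_{n+1}+z')\le r^2(y_n+x_{n+1})+rz'.$$
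By induction, each $(x_n,y_n)$ is bounded as $\alpha$ ranges over the part of $\mathcal E$ in any compact subinterval of $(0,1/2)$. Since $x_{n+1}=I(y_n)$ and $y_n=I(x_{n+1})$, its coordinates also stay away from $z$. Persistence therefore passes to limits.

Suppose $\alpha_1\in(0,1/2)$ is an accumulation point of $\mathcal E$. Then $\alpha_1\in\mathcal E$, and $u_n>\bar x$ at $\alpha_1$ for some $n$. For $\alpha$ near $\alpha_1$, the first $n$ iterates of $(z',rz')$ lie in $D$ and are analytic in $\alpha$. By Step 2, such an $\alpha$ belongs to $\mathcal E$ exactly when
$$y_n(\alpha)-J(x_n(\alpha),\alpha)=0.$$
This analytic function has accumulating zeros, so it vanishes near $\alpha_1$. The accumulation points of $\mathcal E$ thus form an open and closed subset of $(0,1/2)$.

However, $z/z'\to1$ as $\alpha\to0$, so $rz'>z$ fails for all small $\alpha$. Hence $\mathcal E$ is bounded away from zero and has no accumulation point in $(0,1/2)$. Its intersection with $(0,\alpha_0]$ is finite. ∎
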